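# On the Equivalence of Open-Universe Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibeling and Icard (2019) proved that, over infinitely many variables, computable structural equation models and monotone functional simulation programs have the same behavior under intervention. We give a shorter, self-contained proof. In each direction we check only that the output of the program satisfies the equations, and uniqueness of solutions does the rest. This removes the original lemma on truncated interventions and all three inductions comparing the two models. The same idea gives the three accompanying completeness theorems from one construction.

## 1 Introduction

A causal model must say what would happen if some of its variables were set from outside. One way to do so is to list an equation for each variable and let interventions replace equations (Pearl, 2009). Another is to write a program that generates the variables and let interventions override its assignments (Icard, 2017; Ibeling and Icard, 2018). Programs are especially convenient in *open-universe* settings, where the number of relevant objects is not bounded in advance (Milch et al., 2005). When do the two styles describe the same thing?

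Ibeling and Icard (2019, Thm. 1) answered this question. The computable equation models with a discrete time order correspond exactly to the programs that always produce a solution, are undisturbed by fixing variables to their actual values, and have no influence running against time. Their proof translates in both directions and shows, for each translation, that a solution of either model solves the other. Three of these four implications are proved by induction on time. One of them also needs a lemma saying that the late part of an intervention can be discarded.

Our aim is a proof without these steps. It rests on two observations. First, both kinds of model have at most one solution. It is therefore enough to see that the program has an output satisfying the equations, and in both translations this is almost the definition. Second, influence needs to be examined only when *every* variable but one is held fixed. We then have an ordinary function of valuations, and we can change its arguments one at a time, with no need to compare interventions that have different domains.

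The proof is in §2.4 and uses only the definitions that precede it. In §3, which that proof does not need, we apply the same observations to the three completeness theorems of Ibeling and Icard. The theorems are all theirs. Our contribution is the shorter argument.

## 2 Equations and Programs

We recall the two classes of models of Ibeling and Icard (2019). Fix an effectively enumerated infinite set $\chi$ of variables and an alphabet $\Sigma$, one of whose symbols we call $0$. A *valuation* is a map $\chi\to\Sigma$, and $F$ is the set of computable valuations.

An *intervention* is a partial map $i:\chi\to\Sigma$. We write $X\in i$ if $i(X)$ is defined, and $i\subseteq j$ if $j$ extends $i$. An oracle for $i$ tells whether $X\in i$ and, if so, gives $i(X)$. We call $i$ *computable* if this oracle is. For a valuation $v$, let $v_{-X}$ be its restriction to $\chi\setminus\{X\}$.

Given a *time map* $t:\chi\to\mathbb N$, we say that $Y$ is *earlier* than $X$ if $t(Y)<t(X)$. Infinitely many variables may share a time.

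### 2.1 Structural Equation Models

**Definition 1 (Computable SEM).** A *computable structural equation model* consists of a computable time map and functions $f_X:F\to\Sigma$, for $X\in\chi$, such that:

- (a) $f_X(v)=f_X(w)$ whenever $v$ and $w$ agree on the variables earlier than $X$;
- (b) a single oracle machine $\phi$ computes $\phi(X,v)=f_X(v)$ for all $X\in\chi$ and $v\in F$.

The machine may diverge on noncomputable valuations. The class of these models is $\mathcal M$.

**Definition 2 (Solution of an SEM).** The model $i(M)$ replaces $f_X$ by the constant $i(X)$ for each $X\in i$. Thus $v$ *solves* $i(M)$, written $i(M)\models v$, if $i\subseteq v$ and $v(X)=f_X(v)$ for all $X\notin i$.

There is at most one solution: at an earliest variable where two solutions differed, its equation would give both the same value.

### 2.2 Monotone Simulation Models

**Definition 3 (Simulation).** A *simulation* $\mathsf T$ is a deterministic Turing machine with a work tape and an initially blank tape having one square for each variable. These squares can be read, but a value once written is never erased or changed.

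Given an oracle for $i$, the machine $i(\mathsf T)$ runs $\mathsf T$ as though each square $X\in i$ held $i(X)$ from the start, and in parallel writes these values. We write $i(\mathsf T)\models v$ if every square $X$ eventually receives $v(X)$.

Such a *solution* is unique, extends $i$, and is computable if $i$ is.

**Definition 4 (Influence).** In a model of either kind, $X\rightsquigarrow Y$ holds if $X\ne Y$ and there are two interventions that both fix $X$, are identical elsewhere, and have solutions differing at $Y$.

**Definition 5 (Functional and monotone simulations).** A simulation $\mathsf T$ is *functional* if $i(\mathsf T)\models v$ and $i\subseteq j\subseteq v$ imply $j(\mathsf T)\models v$. It is *monotone* if, for some computable time map, $X\rightsquigarrow Y$ implies $t(X)<t(Y)$. The class $\mathcal T$ consists of the functional, monotone simulations that have a solution under every computable intervention.

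Functionality was originally phrased as applying a restriction $i'$ of $v$ on top of $i$. Since interventions compose, that is the condition above with $j=i\cup i'$. The interventions in Defns. 4 and 5 need not be computable.

### 2.3 Relation to Existing Work

The closest proof is the original one (Ibeling and Icard, 2019, §2.4). We keep its translation from programs to equations, which reads off the equation for $X$ by fixing all other variables. For finitely many variables this device appears in the canonical models of Halpern (2000); see also Galles and Pearl (1998). Our translation from equations to programs is a variant of the original recursive evaluator. It does not reuse its own output, and it hides from the equation for $X$ every variable that is not earlier than $X$.

Changing one variable at a time is a standard argument. Ibeling and Icard use it in their Prop. 1 and Lem. 1, and again for finite models in later work (2020, Prop. 1). Their Lem. 1 applies it to interventions with growing domains and then feeds the result into an induction. We apply it directly to $f_X$. There it yields Defn. 1(a), which has to be checked in any case, and uniqueness then makes both the lemma and the induction unnecessary.

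Related results include a probabilistic version of the equivalence (Ibeling and Icard, 2020, Thm. 18), a characterization of finite SEMs among arbitrary maps from interventions to outcomes (Peters and Halpern, 2021, Thms. 3.4 and 3.5), and a compilation of causal models into straight-line probabilistic programs (Wang et al., 2027). We use none of these results.

### 2.4 The Equivalence

Write $M\simeq\mathsf T$ if $i(M)$ and $i(\mathsf T)$ have the same solutions for every computable $i$.

**Theorem 1.** Every $M\in\mathcal M$ is equivalent to some $\mathsf T\in\mathcal T$, and every $\mathsf T\in\mathcal T$ is equivalent to some $M\in\mathcal M$. In both cases the time map can be kept.

*Proof.* Solutions are unique on both sides, so $M\simeq\mathsf T$ follows once we know:

$$\text{for computable } i,\ \ i(\mathsf T)\text{ has a solution, and it solves } i(M). \tag{$*$}$$

**From equations to programs.** Let $M\in\mathcal M$. Relative to an oracle for $i$, define the recursive procedure

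$$\mathrm{Val}(X)=\begin{cases} i(X) & \text{if } X\in i,\\ \phi(X,\mathrm{Val}_{<X}) & \text{otherwise.}\end{cases}$$

Here $\mathrm{Val}_{<X}$ answers a query about a variable earlier than $X$ by a recursive call, and any other query by $0$.

Let $\mathsf T$ go through $\chi$, computing each $\mathrm{Val}(X)$ and writing it to square $X$ if that square is blank. The machine can supply the oracle itself. It lists the squares it has filled, which lie outside $i$, and any other square $X$ shows $i(X)$ or is blank according as $X\in i$ or not. So for every $i$, we have $i(\mathsf T)\models v$ exactly when $\mathrm{Val}$ is total and equals $v$.

*Property* $(*)$. Let $i$ be computable. If $\mathrm{Val}$ halts on the variables earlier than $X$, then $\mathrm{Val}_{<X}\in F$, so $\mathrm{Val}(X)$ halts. By induction on time, $\mathrm{Val}$ is a computable valuation $v\supseteq i$. For $X\notin i$, Defn. 1(a) gives $v(X)=f_X(\mathrm{Val}_{<X})=f_X(v)$.

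*Monotonicity.* The call $\mathrm{Val}(Y)$ consults $i$ only at $Y$ and at earlier variables.

*Functionality.* Suppose $\mathrm{Val}=v$ under $i$, and $i\subseteq j\subseteq v$. By induction on time, $\mathrm{Val}(X)$ returns $v(X)$ under $j$ too: either it returns $j(X)=v(X)$ at once, or $X\notin j$ and $\phi$ receives the same answers as under $i$.

**From programs to equations.** Let $\mathsf T\in\mathcal T$, with time map $t$. For $v\in F$, put

$$f_X(v)=\text{the value that } v_{-X}(\mathsf T)\text{ writes to square } X.$$

This value exists because $v_{-X}$ is computable. Running $v_{-X}(\mathsf T)$ finds it, which gives Defn. 1(b).

*Defn. 1(a).* Let $v,w\in F$ agree on the variables earlier than $X$. Let $u_n\in F$ equal $w$ on the first $n$ variables of $\chi$ and $v$ on the rest. Passing from $u_n$ to $u_{n+1}$ changes at most one variable $Y$, which is not earlier than $X$. This leaves $f_X$ unchanged: if $Y=X$ the intervention is the same, and otherwise a change would witness $Y\rightsquigarrow X$. Hence $f_X(u_n)=f_X(v)$ for all $n$. The computation of $f_X(w)$ reads finitely many variables, so $f_X(u_n)=f_X(w)$ for large $n$. Thus $f_X(v)=f_X(w)$, and we have defined a model $M\in\mathcal M$.

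*Property* $(*)$. For computable $i$, the machine $i(\mathsf T)$ has a solution $v\in F$ extending $i$. If $X\notin i$, then $i\subseteq v_{-X}\subseteq v$, so functionality gives $f_X(v)=v(X)$. ∎

The first half proves functionality and monotonicity for all interventions, while the second uses them only for computable ones. The theorem therefore holds under either reading of Defns. 4 and 5.

Hiding later variables from $\phi$, even when their squares are filled, matters for the stronger reading. Let $X$ have time $0$ and constant value $0$, and let $Y_0,Y_1,\dots$ have time $1$ and constant value $1$. Before answering on $X$, let $\phi$ read the $Y_n$ until their bits leave a fixed infinite computable binary tree with no computable path (Kleene, 1952). This is a model in $\mathcal M$. Now choose an infinite path and fix $Y_n$ to its actual value $1$ wherever the path has a $1$. A program that began with $X$, and showed $\phi$ the filled squares with $0$ elsewhere, would never write $X$. It would thus fail to be functional.

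## 3 The Conditional Logic

The same two observations shorten the completeness proofs. As in the original treatment, we now take $\Sigma=\{0,1\}$.

### 3.1 Syntax and Semantics

Identify a finite intervention $\alpha$ with a conjunction of literals over distinct variables. The language $\mathcal L$ consists of the Boolean combinations of conditionals $[\alpha]\beta$, where $\beta$ is a propositional formula over $\chi$. Such a conditional holds if the solution under $\alpha$ satisfies $\beta$. The language $\mathcal L^+$ adds the atoms $X\rightsquigarrow Y$. A model is in $\mathcal M_{\mathrm{local}}$ if each $f_X$ depends only on variables of time $t(X)-1$.

Equivalent models in $\mathcal M$ and $\mathcal T$ satisfy the same formulas, because any influence $X\rightsquigarrow Y$ has computable witnesses. In a simulation, restrict the two interventions to $X$ and the finitely many variables queried in either run before $Y$ is written. In an SEM, the two solutions lie in $\mathrm{dom}(f_Y)=F$, and they remain solutions if we also fix every variable on which they agree.

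By Thm. 1 we may therefore work in $\mathcal M$, where $C$ below is inherited from functionality and $X\rightsquigarrow Y$ implies $t(X)<t(Y)$.

### 3.2 Axiomatizations

A *witness formula* for $(X,Y)$ has the form $[\alpha\wedge X]\ell\wedge[\alpha\wedge\neg X]\neg\ell$, where $\ell$ is $Y$ or $\neg Y$. The system $\mathsf{AX}$ consists of propositional calculus together with:

- **RW.** From $\beta\to\beta'$ infer $[\alpha]\beta\to[\alpha]\beta'$.
- **R.** $[\alpha]\alpha$.
- **K.** $[\alpha](\beta\to\gamma)\to([\alpha]\beta\to[\alpha]\gamma)$.
- **F/D.** $[\alpha]\neg\beta\leftrightarrow\neg[\alpha]\beta$.
- **C.** $([\alpha]\beta\wedge[\alpha]\gamma)\to[\alpha\wedge\beta]\gamma$, where $\alpha\wedge\beta$ is an intervention.
- **Rec.** $\neg(\omega_1\wedge\dots\wedge\omega_k)$, where the $\omega_m$ are witness formulas for $(X_1,X_2),\dots,(X_k,X_1)$ and $X_1\ne X_k$.

The system $\mathsf{AX}^+$ adds the first two of the following schemata:

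- **Wit.** $\omega\to X\rightsquigarrow Y$, where $\omega$ is a witness formula for $(X,Y)$ and $X\neq Y$.
- **Rec⁺.** $\neg(X_1\rightsquigarrow X_2\wedge\dots\wedge X_k\rightsquigarrow X_1)$, with repeated variables allowed.
- **Trans.** $(X\rightsquigarrow Y\wedge Y\rightsquigarrow Z)\to X\rightsquigarrow Z$.

**Theorem 2** (Ibeling and Icard, 2019, Thms. 2–4). The following systems are sound and complete:

1. $\mathsf{AX}$, for $\mathcal L$ over $\mathcal M$ or $\mathcal T$;
2. $\mathsf{AX}^+$, for $\mathcal L^+$ over $\mathcal M$ or $\mathcal T$;
3. $\mathsf{AX}^++\mathsf{Trans}$, for $\mathcal L^+$ over $\mathcal M_{\mathrm{local}}$.

*Proof.* **Soundness.** RW, R, K and F/D hold because each finite intervention has exactly one solution, which extends it. C is functionality, and Wit is immediate. Rec and Rec⁺ hold because influence increases time.

For Trans, let solutions $u_0,u_1$ witness $X\rightsquigarrow Y$ and let $w_0,w_1$ witness $Y\rightsquigarrow Z$, indexed so that $u_b(Y)=w_b(Y)=b$. Put $s=t(Y)$. Then $w_0$ and $w_1$ agree on the other variables of time $s$. Fix those variables to their common values and leave $Y$ free. Before time $s$ use the intervention of $u_b$, and after time $s$ use that of $w_b$. The two resulting interventions differ only at $X$. By locality, the $b$th is solved by the valuation equal to $u_b$ before time $s$ and to $w_b$ from then on. These solutions differ at $Z$.

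**The canonical model.** Let $\varphi$ be consistent, let $V$ be its finite set of variables, and extend $\varphi$ to a maximal consistent set $\Gamma$ of formulas over $V$. For an intervention $\alpha$ on $V$, define $v^\alpha:V\to\{0,1\}$ by $v^\alpha(Y)=1$ iff $[\alpha]Y\in\Gamma$. By RW, K and F/D, the operator $[\alpha]$ commutes with the connectives, so $[\alpha]\beta\in\Gamma$ iff $v^\alpha$ satisfies $\beta$. By R and C,

$$\alpha\subseteq v^\alpha,\qquad\text{and}\qquad v^{\alpha'}=v^\alpha\ \text{ whenever }\ \alpha\subseteq\alpha'\subseteq v^\alpha. \tag{1}$$

In case 1, let $D$ be the set of pairs of distinct variables having a witness formula in $\Gamma$. In the other cases let $D=\{(X,Y): X\rightsquigarrow Y\in\Gamma\}$, which contains those pairs by Wit. By Rec or Rec⁺, $D$ is acyclic. Choose positive times for $V$ that increase along $D$, and make every other variable constantly $0$, with time $0$.

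For $Y\in V$, put $f_Y(v)=v^\alpha(Y)$, where $\alpha$ is the restriction of $v$ to $V\setminus\{Y\}$. If flipping $X$ can change $f_Y$, then $\Gamma$ contains a witness formula for $(X,Y)$. Flipping one variable at a time, we see that $f_Y$ depends only on the $D$-predecessors of $Y$. So we have a model $M\in\mathcal M$.

By (1), $v^\alpha$ padded with zeros satisfies the equations of $\alpha(M)$, so it is the solution. Hence $M$ agrees with $\Gamma$ on all conditionals over $V$, which proves case 1.

**Switches.** Order $D$, and assign to each of its pairs a separate *switch* among the variables outside $V$. If all switches are $0$, keep the equations above. Otherwise take the first pair $(A,B)$ whose switch is $1$, let $B$ copy $A$, and let all other variables of $V$ be $0$. Call this model $M'$. Interventions on $V$ leave the switches at $0$, so conditionals over $V$ keep their truth values.

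Turning on only the switch of $(X,Y)\in D$ shows that $X\rightsquigarrow Y$. Conversely, suppose $X\rightsquigarrow Y$ with $X,Y\in V$. The two witnessing solutions agree on the switches. If all are $0$, the solutions restrict on $V$ to some $v^{\alpha\wedge X}$ and $v^{\alpha\wedge\neg X}$, so $\Gamma$ contains a witness formula for $(X,Y)$. Otherwise the only dependence within $V$ is that of $B$ on $A$, so $(X,Y)=(A,B)$. Either way $(X,Y)\in D$, which proves case 2.

**Delays.** In case 3, $D$ is transitive. In $M'$, each $Y\in V$ reads only switches and its $D$-predecessors. Whenever $Y$ reads a variable $P$ with $t(P)<t(Y)-1$, pass the value of $P$ to $Y$ through a chain of fresh copying variables, one at each intermediate time. The new model is local. Interventions on $V$ and the switches give the same values on $V$ as before, so the conditionals and the influences in $D$ are retained.

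Suppose $X\rightsquigarrow Y$ in the new model, with $X,Y\in V$. Draw an edge from each variable to those that read it. By induction on time, a variable not reachable from $X$ has the same value in both witnessing solutions, so there is a path from $X$ to $Y$. Switches read nothing, so deleting the copying variables leaves a $D$-path. Transitivity gives $(X,Y)\in D$. ∎

### 3.3 Relation to Existing Work

The canonical equations follow Halpern (2000), and switches and copying chains are both due to Ibeling and Icard (2019). Here uniqueness again replaces an induction comparing solutions. The local model comes from subdividing the edges of $M'$ once, where the original builds two families of chains and a second system of switches. We have also proved the soundness of Trans directly. For axiomatizations of more general infinite models, see Halpern and Peters (2022).

## 4 Conclusion

The equivalence of computable SEMs and monotone simulations has a short explanation. Equations can be evaluated by recursion on time. In the other direction, fixing all variables but one turns a program into equations. Monotonicity and the finiteness of computations make these equations respect time, and functionality says that the program's output satisfies them. Since such equations have at most one solution, no further comparison of the two models is needed.
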